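# Reuse Instead of Elimination: Tight Worst-Case Bounds for ε-Best Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task addressed by AC-Band: among $n$ configurations, find one whose probability of finishing first is within $\epsilon$ of the best in every group of at most $k$. Suppose that at least a proportion $\alpha\le 1/8$ of the configurations meet this requirement with $0.9\epsilon$ in place of $\epsilon$, that problem instances may be reused, and that a parallel run reports the first finisher and its runtime. For $3\le k\le n$, large $n$, small $\epsilon$ and failure probability $\delta\le 1/10$, we show that order $H=\epsilon^{-2}(k\ln(en/k)+\ln(1/\delta))$ instances and order $nH$ parallel runs are necessary and sufficient in the worst case. This cost grows with $k$ and does not depend on $\alpha$. Without reuse, as in AC-Band, at least $\frac13(n/(22t))^t$ instances are needed, where $t$ is of order $\min\{k,\log(1/\epsilon)\}$.

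## 1 Introduction

An algorithm configurator searches for good parameter values of a target algorithm by running it on sampled problem instances. Both runs and instances are scarce. A common way of saving runs in algorithm configuration (AC) is to race several configurations on one instance, stop when the first finishes, and discard those that rarely win.

AC-Band (Brandt et al. 2023) gives this practice a theoretical framework. It lets the quality of a configuration depend on the group in which it runs, and calls a configuration *$\epsilon$-best* if it is within $\epsilon$ of the best in every group of size at most $k$. When a proportion $\alpha$ of the configurations are $\epsilon$-best, its budget scales as $1/(\alpha k)$, apart from logarithms and the convergence time of the statistics. Every run consumes a new instance, and the authors ask for guarantees with far fewer instances. Their success probability also depends on an unspecified function, which relates the groups that were tried to those that were not. This leaves open what it costs to find an $\epsilon$-best configuration with prescribed confidence.

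We answer this question for a finite configuration space and the first-finisher statistic used in the experiments on AC-Band. Under the assumptions in the abstract, and at constant confidence, the optimal number of instances is of order $k\ln(en/k)/\epsilon^2$. The optimal number of runs is $n$ times as large. Both are attained by a configurator that races only pairs and never discards anything. In the worst case, therefore, neither elimination nor additional cores save more than a constant factor, even if one configuration in eight is a correct answer.

Reusing instances, in contrast, can make a superpolynomial difference. We prove a lower bound in terms of the number of runs allowed per instance. It also shows that the finite-arm guarantee stated for the subroutine of AC-Band cannot hold.

## 2 Related Work

**Theoretical advances in AC.** Kleinberg, Leyton-Brown, and Lucier (2017) and Weisz et al. (2020) bound the time needed to optimize a capped mean runtime. Balcan et al. (2021) bound the number of instances needed to estimate mean performance. These objectives evaluate each configuration on its own. For bounded mean costs, order $n\epsilon^{-2}\ln(1/\delta)$ runs are necessary and sufficient (Mannor and Tsitsiklis 2004; Even-Dar, Mannor, and Mansour 2006).

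**Bandit methods for AC.** The closest lower bound is due to Brandt et al. (2022), who introduced Combinatorial Successive Elimination (CSE), the subroutine of AC-Band. If one arm is strictly best in all its groups, they show that the budget is of order $n/k$, up to logarithms and convergence times. Saha and Gopalan (2019) show that winner feedback from larger groups does not reduce the cost of finding a near-best arm in the Plackett–Luce model. For the objective of AC-Band, we find that the cost increases with $k$.

**Random rankings.** Runtimes induce a random ranking of the configurations. Chierichetti, Kumar, and Tomkins (2021) approximate all winning probabilities by sampling rankings, and our upper bound uses the same standard argument. Chierichetti et al. (2024) study learning these probabilities from small groups. Their task is to describe the entire model, whereas we only ask for one configuration. Halpern, Hossain, and Tucker-Foltz (2024) hide the order of two candidates in a parity and obtain query lower bounds for voting rules. Our Theorem 5.2 adapts this idea, which also underlies Feldman's (2012) lower bound for learning conjunctions, to unrestricted races that may revisit an instance.

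**Proof techniques.** Our main lower bound uses a sparse linear system that looks random locally, as in Bogdanov, Obata, and Trevisan (2002), with a block structure like that of Tanner (1981). Combining bounded independence with noise follows Haramaty, Lee, and Viola (2018). We prove the versions that we need.

## 3 Problem Formulation

Let $\Theta$ be a set of $n$ configurations. An *AC problem* is a distribution over instances $i$, each of which fixes distinct runtimes $c(i,\theta)$, $\theta\in\Theta$. Any random seed is part of the instance. A *race* of $Q\subseteq\Theta$ on $i$ reports the fastest member of $Q$ and its runtime. A *group* is a set $Q$ with $2\le|Q|\le k$.

**Algorithm Configurator.** A configurator draws independent instances and chooses races adaptively, possibly at random. On every problem it uses at most $m$ instances, at most $B$ races, and at most $r$ races per instance, where $m,B,r\ge1$. CSE and AC-Band have $r=1$. We do not charge for other computation.

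**$\epsilon$-optimal Configurations.** Let $S_{\theta|Q}$ be the probability that $\theta$ wins a race of $Q$ on a random instance. Win frequencies converge to these values almost surely, so Assumption (A1) of Brandt et al. (2023) holds. Define the *deficit*

$$\Delta(\theta)=\max_{\text{groups }Q\ni\theta}\ \max_{\theta'\in Q}\big(S_{\theta'|Q}-S_{\theta|Q}\big).$$

Then $\theta$ is $\epsilon$-best exactly when $\Delta(\theta)\le\epsilon$. We use the following form of their assumption on the proportion of good configurations, with $\alpha>0$:

$$(A2'):\quad\text{at least }\alpha n\text{ configurations are }0.9\epsilon\text{-best}.$$

The slack leaves room for estimation error, and it only strengthens a lower bound. A configurator is *correct* if, on every problem satisfying $(A2')$, it returns an $\epsilon$-best configuration with probability at least $1-\delta$.

## 4 Loser-Stays Algorithm

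A race reveals the runtime of its winner, so only the loser needs another race on that instance. Algorithm 1 uses this observation. Put $K=k(en/k)^k$, which bounds the number of pairs $(\theta,Q)$ with $Q$ a group and $\theta\in Q$.

> **Algorithm 1: Loser-Stays**
>
> **Input:** $\Theta=\{\theta_1,\dots,\theta_n\}$, $k$, $\epsilon$, $\delta$
>
> 1. Draw $m=\lceil 800\,\epsilon^{-2}\ln(2K/\delta)\rceil$ instances.
> 2. On each instance, set $\theta\leftarrow\theta_1$. For $j=2,\dots,n$, race $\{\theta,\theta_j\}$, record the winner's runtime, and let $\theta$ be the loser.
> 3. Compute all win frequencies in all groups, and from them the empirical deficits.
>
> **Output:** a configuration of smallest empirical deficit

Step 2 records every runtime except that of the final loser, which is the slowest configuration. It thus determines the winner of every group.

## 5 Theoretical Guarantees

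Our main result, proved in Appendix C, is that Algorithm 1 is optimal in both resources. Write

$$H=\frac{k\ln(en/k)+\ln(1/\delta)}{\epsilon^2}.$$

**Theorem 5.1.** *There are absolute constants $C,n_*,\epsilon_*>0$ such that the following holds for $n\ge n_*$, $3\le k\le n$, $0<\epsilon\le\epsilon_*$, $0<\alpha\le1/8$ and $0<\delta\le1/10$.*

*(i) Algorithm 1 is correct with $m\le CH$, $B\le CnH$ and $r=n-1$.*

*(ii) Every correct configurator has $m\ge H/C$ and $B\ge nH/C$, even if it may race sets of any size.*

Informally, the hard problems contain two large teams of configurations and many rivals. One rival has an advantage that appears only in suitably composed groups, and only one team is protected against it. To tell whether a rival has this advantage, a configurator needs order $H$ observations of it. A race of any size supplies only a constant expected number of observations.

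The condition $k\ge3$ is needed. For $k=2$ and constant $\alpha,\delta$, one can sample $O(1)$ configurations and estimate each deficit by median elimination over its opponents (Even-Dar, Mannor, and Mansour 2006), using $O(n/\epsilon^2)$ races.

If races report only the winner's identity, (ii) remains valid. In that case $k$-way merge sort can replace Step 2, and the bound on $B$ is tight up to a factor of order $\lceil\log_kn\rceil$.

Algorithm 1 reuses instances heavily. The next result, proved in Appendix D, shows the price of limiting this.

**Theorem 5.2.** *Let $n\ge8$, $3\le k\le n$, $0<\alpha\le1/8$ and $0<\delta\le1/10$. Let $t$ be an integer with $1\le t\le k-2$ and $0<\epsilon\le2^{-3t-7}$. Every correct configurator, even with races of any size, has*

$$\min\{m,B\}\ \ge\ \frac13\left(\frac{n}{11(r+t)}\right)^{t}.$$

For example, take $n=2^{3t+7}$, $\epsilon=1/n$, $k=t+2$ and $\delta=1/10$. Algorithm 1 then has a polynomial budget, and any polynomial budget requires $r\ge n^{1-o(1)}$. With $r=1$ the budget is $n^{\Omega(\log n)}$.

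Appendix B of Brandt et al. (2023) states that CSE finds an $\epsilon$-best arm whenever one exists. For halving elimination, the stated budget is at most $O((n/k)\log n)$ times the number of runs after which the statistics are accurate to $\epsilon/2$. By Hoeffding's inequality, with probability $0.9$ this number is polynomial in $n$ and $1/\epsilon$ for all groups at once. The example therefore contradicts that statement. The gap lies in Case 2 of its proof, where an arm that is nearly best in the groups examined is relabeled as $\epsilon$-best.

We do not claim to refute the main theorem on AC-Band, whose success probability involves the function $\psi$ of their Assumption (A3). That assumption holds for some $\psi$ on every finite $\Theta$, so it does not exclude our problems.

## 6 Conclusion

Under the assumptions of Theorem 5.1, we determined how many instances and races are needed to find an $\epsilon$-best configuration. A better worst-case guarantee requires further assumptions or a weaker objective. Our constants are very large, so the result concerns scaling and does not predict performance on benchmarks.

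Two questions remain. We have not determined the optimal exponent in Theorem 5.2. Also, Algorithm 1 enumerates all groups, and it would be useful to know which structural assumptions make this step efficient.

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $m,B,r$ | Limits on instances, races, and races per instance |
| $2d,\ b$ | Number of blocks and dimension of a block |
| $V=db,\ N=10^{10}V$ | Size parameter and number of types |
| $\zeta=10^{-3},\ \Lambda=64/\zeta$ | Accuracy and load constants |
| $x,\ z^x$ | A key and its sign vector |
| $W,\ A(W)$ | A filter and the retained types passing it |
| $G_1,G_2$ | The two teams |
| $\pi,\lambda$ | Activation probability and bias |

## B Auxiliary Results

### B.1 Races between Runners

In our problems, each runtime is an integer *level* plus an *offset*. Offsets are independent, uniform on $(0,1)$, and independent of the levels. A *runner* is a configuration whose level is 3 if it *stalls* and 2 otherwise.

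**Lemma B.1.** *Fix the levels. Suppose $Q$ contains runners $a,a'$, no member of level 1, and $Z$ further members of level 2. Then*

$$\mathbb P(a'\text{ wins})-\mathbb P(a\text{ wins})=\big(\mathbf 1\{a\text{ stalls}\}-\mathbf 1\{a'\text{ stalls}\}\big)\int_0^1(1-u)^Z\,du.$$

*Moreover, for each integer $s\ge0$, the function $\omega_s(q)=\int_0^1(1-qu)^s\,du$ is nonincreasing and 4-Lipschitz on $[1/4,1]$.*

*Proof.* Runners of equal level are symmetric. Otherwise the stalling one cannot win, and the other wins with probability $1/(Z+1)$. Monotonicity is clear, and $\omega_s'(q)=((1-q)^s-\omega_s(q))/q$ has absolute value at most $1/q$. ∎

### B.2 Types and Keys

Fix integers $d\ge1$ and $b\ge100$. A *type* $\ell$ consists of a left block $j_\ell\in\{1,\dots,d\}$, a right block $j'_\ell\in\{d+1,\dots,2d\}$, and nonzero vectors $\xi_\ell,\xi'_\ell\in\mathbb F_2^b$. A *key* is a tuple $x\in(\mathbb F_2^b)^{2d}$. It assigns to type $\ell$ the sign

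$$z^x_\ell=(-1)^{\xi_\ell\cdot x_{j_\ell}+\xi'_\ell\cdot x_{j'_\ell}}.$$

A key is *typical* if at most $\zeta d$ of its entries on each side are zero. By Markov's inequality, a uniform key is typical with probability at least $0.999$.

A *filter* is a tuple $W=(W_1,\dots,W_{2d})$ of subspaces of $\mathbb F_2^b$. Type $\ell$ *passes* $W$ if $\xi_\ell\perp W_{j_\ell}$ and $\xi'_\ell\perp W_{j'_\ell}$. Let $W^x$ be the filter with entries $\operatorname{span}(x_j)$.

We will choose a list of $N$ types and retain most of them. Let $A(W)$ be the retained types passing $W$, and put

$$\langle z,W\rangle=\frac1N\sum_{\ell\in A(W)}z_\ell.$$

Given a family $\mathcal W$ of filters, call $z\in[-1,1]^N$ *flat* if $|\langle z,W\rangle|\le\zeta$ for all $W\in\mathcal W$.

**Lemma B.2.** *There is an absolute constant $c_0>0$ such that, for every family $\mathcal W$ of at most $2^{200V}$ filters, the types can be chosen with the following properties.*

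*(a) For a uniform key $x$, any set of at most $c_0N$ coordinates of $z^x$ is independent and uniform.*

*(b) Each block is used by at most $\Lambda N/d$ retained types.*

*(c) For every typical key $x$, we have $\langle z^x,W^x\rangle\ge0.248$ and $\langle z^x,W\rangle\le0.252$ for all $W\in\mathcal W$.*

*(d) A uniform $z\in\{\pm1\}^N$ is flat with probability at least $1-e^{-3V}$.*

*Proof.* Draw the $N$ types independently and uniformly.

*Step 1: Independence.* The exponent in $z^x_\ell$ is a linear form in $x$. It suffices that no nonempty set of at most $c_0N$ of these forms sums to zero. Put $\kappa=1/(64e\cdot10^{10})$ and $c_0=\kappa/10^{10}$. Fix a set of $u\ge1$ forms with $y:=u/V\le\kappa$. Its left and right parts vanish independently, with the same probability $p_u$.

If the left part vanishes, every left block that occurs does so at least twice. Hence the number $s$ of these blocks is at most $u/2$. Exactly $s$ blocks occur with probability at most $\binom ds(s/d)^u\le e^s(s/d)^{u-s}$. Given the blocks, all $s$ sums vanish with probability at most $(2^b-1)^{-s}$. Since $s/d=y\cdot sb/u\le4y\,e^{sb/(4u)}$,

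$$p_u\le\sum_{1\le s\le u/2}4^uy^{u-s}\left(\frac{e^{1+b/4}}{2^b-1}\right)^s\le\sum_{1\le s\le u/2}4^uy^{u-s}\left(\frac\kappa2\right)^s\le(16y\kappa)^{u/2}.$$

The second inequality uses $b\ge100$, and the third uses $y\le\kappa$. There are at most $(10^{10}e/y)^u$ sets of size $u$. Thus (a) fails with probability at most $\sum_{u\ge1}4^{-u}=1/3$.

*Step 2: Load.* Discard each type that uses a block occurring in more than $\Lambda N/d$ types. This gives (b). The number of types using the left block of a given type has mean at most $2N/d$, and likewise on the right. The expected discarded fraction is therefore at most $4/\Lambda=\zeta/16$. With probability at least $3/4$, it is at most $\zeta/4$.

*Step 3: Correlations.* For a random type, the mean of $z^x_\ell\,\mathbf 1\{\ell\text{ passes }W\}$ is the product of the left and right averages of

$$\phi_j=\frac1{2^b-1}\sum_{\xi\in W_j^\perp\setminus\{0\}}(-1)^{\xi\cdot x_j}=\frac{|W_j^\perp|\,\mathbf 1\{x_j\in W_j\}-1}{2^b-1}.$$

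We have $|\phi_j|\le1$, and $|\phi_j|\le1/2$ if $x_j\ne0$. For a typical key, the product is thus at most $(1+\zeta)^2/4<0.251$. For $W=W^x$, every $\phi_j$ is at least $(2^{b-1}-1)/(2^b-1)$, so the product exceeds $0.249$.

By Hoeffding's inequality, the average over all $N$ types differs from its mean by more than $\zeta/2$ with probability at most $2e^{-N\zeta^2/8}=2e^{-1250V}$. A union bound over the at most $2^{203V}$ relevant pairs $(x,W)$ has total probability below $0.01$. On the event of Step 2, discarding changes each average by at most $\zeta/4$. Hence (a)–(c) hold together with positive probability.

*Step 4: Flatness.* For any fixed list, Hoeffding's inequality bounds the failure probability in (d) by $2\cdot2^{200V}e^{-N\zeta^2/2}\le e^{-3V}$. ∎

### B.3 Noisy Observations

**Lemma B.3.** *There is an absolute constant $c_1>0$ with the following property. Let $\mu$ be a distribution on $\{\pm1\}^N$ under which any set of at most $c_0N$ coordinates is independent and uniform. Let coin $\ell$ have heads probability $1/2-\lambda z_\ell$, where $0<\lambda\le1/4$. For any adaptive test making at most $c_1N/\lambda^2$ tosses, the acceptance probabilities for $z\sim\mu$ and for uniform $z$ differ by at most $2^{-N}$.*

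*Proof.* Put $\rho=24^{-2/c_0}$, $c_1=\rho c_0/16$ and $L=\lfloor\rho/(8\lambda^2)\rfloor$. Give the test the first $L$ tosses $X_\ell$ of every coin. If it requests a further toss of coin $\ell$, reveal $z_\ell$, after which it can simulate that coin. At most $c_1N/(\lambda^2(L+1))\le c_0N/2$ signs are revealed. Fix all internal randomness. The transcript then consists of $X$, the revealed set $J$, and the values $\sigma=z_J$.

Take expectations under uniform $z$. The variables $\hat z_\ell=\mathbb E[z_\ell\mid X_\ell]$ are independent with mean zero. If $P_\pm$ are the laws of $X_\ell$ given $z_\ell=\pm1$, then

$$\mathbb E\hat z_\ell^2=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2\big(1-(1-4\lambda^2)^{L/2}\big)\le8L\lambda^2\le\rho.$$

The density of $\mu$ with respect to the uniform distribution is $\sum_I\mu_I\prod_{\ell\in I}z_\ell$, where $\mu_\emptyset=1$, $|\mu_I|\le1$, and $\mu_I=0$ for $1\le|I|\le c_0N$. Given the transcript, the unrevealed signs are independent with means $\hat z_\ell$. Its likelihood ratio is therefore $1+g_{J,\sigma}(X)$, where

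$$g_{J,\sigma}(X)=\sum_{|I|>c_0N}\mu_I\prod_{\ell\in I\cap J}\sigma_\ell\prod_{\ell\in I\setminus J}\hat z_\ell.$$

For each fixed $J$ with $|J|\le c_0N/2$, orthogonality gives

$$\sum_{\sigma\in\{\pm1\}^J}\mathbb E\,g_{J,\sigma}(X)^2\le2^{|J|}\,2^N\rho^{c_0N/2}.$$

Bound the square at the adaptively chosen $(J,\sigma)$ by the sum over all such pairs. The $\chi^2$-divergence between the transcript laws is then at most $3^N2^N24^{-N}=4^{-N}$. Their total variation distance is at most $2^{-N}$. ∎

## C Guarantees with Reuse

### C.1 Sufficient Budget

*Proof of Theorem 5.1(i).* By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all win frequencies are accurate to $\epsilon/40$. All deficits are then accurate to $\epsilon/20$, so the output has deficit at most $0.9\epsilon+\epsilon/10$. Finally, $\ln K\le2k\ln(en/k)$ and $B=(n-1)m$. ∎

### C.2 Necessary Budget

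*Proof of Theorem 5.1(ii).*

*Step 1: Parameters.* Let $n\ge n_*=2^{202}$. For $k\ge4$, set

$$d=\min\{\lfloor(k-2)/2\rfloor,\ \lfloor n/2^{103}\rfloor\},\qquad b=\lfloor\log_2(n/(8d))\rfloor.$$

If the first term attains the minimum, then $k\le5d$ and $b\ge\log_2(n/k)-3$. Otherwise $b=100$ and $n\le2^{104}d$. For $k=3$, set $d=1$ and $b=\lfloor\frac12\log_2(n/4)\rfloor$. Using $k\ln(en/k)\le n$, we have in every case

$$b\ge100,\qquad k\le2^{104}d,\qquad n\le e^{2V},\qquad V=\Omega(k\ln(en/k)).$$

Put $\pi=2^{-106}/\Lambda$, $\beta=4.2\epsilon$ and $\lambda=2\beta/\pi$. Choose $\epsilon_*$ so that $\lambda\le1/4000$.

*Step 2: Construction.* For $k\ge4$, there is a *blocker* configuration $(j,h,f)$ for each block $j$, vector $h\in\mathbb F_2^b$ and label $f\in\{1,2\}$. It *hits* a pair $(\ell,f')$ of a type and a label if $\ell$ uses block $j$ and one of the following holds:

- $f'\ne f$;
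- the vector of $\ell$ in block $j$ has inner product 1 with $h$.

Write $F_{x,f}=\{(j,x_j,f):1\le j\le2d\}$. For $k=3$, we instead use one blocker for each set $F_{x,f}$, which hits whatever a member of that set hits. In both cases there are at most $n/2$ blockers. The other configurations are runners: two teams $G_1,G_2$ of size $\lceil n/8\rceil$, and at least $n/8$ *rivals*.

Consider a group $Q$ containing at least two runners. For $k=3$, replace its blocker, if any, by the corresponding set. Define $W^f_j(Q)$ to be $\mathbb F_2^b$ if $Q$ contains some $(j,h,3-f)$, and $\operatorname{span}\{h:(j,h,f)\in Q\}$ otherwise. Since the vectors of a type are nonzero, no blocker of $Q$ hits $(\ell,f)$ exactly when $\ell$ passes $W^f(Q)$.

Let $\mathcal W$ consist of all these filters. If $b=100$, there are at most $2^{2db^2}=2^{200V}$ filters altogether. Otherwise each member of $\mathcal W$ is determined by $f$ and at most $5d$ triples $(j,h,f')$, so $|\mathcal W|\le2(4e2^b/5)^{5d}\le2^{200V}$. Fix types as in Lemma B.2.

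A problem is specified by a vector $z^{v,f}\in[-1,1]^N$ for each rival $v$ and label $f$. The *advantage* of runner $a$ at $(\ell,f)$ is

$$y^a_{\ell,f}=\begin{cases}1/5,&a\in G_f,\\0,&a\in G_{3-f},\\z^{a,f}_\ell,&a\text{ is a rival}.\end{cases}$$

To generate an instance, draw $(\ell,f)$ uniformly. If $\ell$ is retained, make the instance *active* with probability $\pi$. All other instances are *quiet*.

- On a quiet instance, no runner stalls and all blockers have level 4.
- On an active instance, runners stall independently with probabilities $1/2-\lambda y^a_{\ell,f}$. Blockers hitting $(\ell,f)$ have level 1, and the others have level 4.

*Step 3: Deficits.* Call a problem *$(v,f)$-valid* if $z^{v,f}=z^x$ for a typical key $x$ and all other vectors are flat. We claim that in this case

$$\text{all of }G_f\text{ is }0.9\epsilon\text{-best, and every }\epsilon\text{-best configuration lies in }G_f\cup\{v\}.\tag{1}$$

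By symmetry, take $f=1$.

In a group containing a runner, a blocker wins with probability at most $\pi\Lambda/d\le1/(4k)$, by Lemma B.2(b). Each runner in the group wins with probability at least $(1-\pi)/k$. So blockers do not contribute to a runner's deficit. Each blocker has deficit at least $1/2$, as a pair with a runner shows.

For runners $a,a'\in Q$, write $A_f=A(W^f(Q))$. Lemma B.1 gives

$$S_{a'|Q}-S_{a|Q}=\frac\beta N\sum_{f=1}^2\sum_{\ell\in A_f}\big(y^{a'}_{\ell,f}-y^a_{\ell,f}\big)\,w_{\ell,f},$$

where $w_{\ell,f}$ is the expectation of the integral in that lemma. If $Q$ has $s$ further runners, then $w_{\ell,f}$ lies between $\omega_s(1/2+\lambda)$ and $\omega_s(1/2-\lambda)$. Setting $Y_a=N^{-1}\sum_f\sum_{\ell\in A_f}y^a_{\ell,f}$, we obtain

$$\big|S_{a'|Q}-S_{a|Q}-\beta\,\omega_s(1/2)(Y_{a'}-Y_a)\big|\le16\lambda\beta\le0.004\beta.\tag{2}$$

Here $0<\omega_s(1/2)\le1$. If $s=0$, this factor is 1 and the error is zero.

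*Case 1: $a\in G_1$.* We have $Y_a=|A_1|/(5N)\ge0$. Team members have $Y_{a'}\le0.2$, and rivals other than $v$ have $Y_{a'}\le2\zeta$. Since $|A_1|/N\ge\langle z^x,W^1(Q)\rangle$, Lemma B.2(c) gives

$$Y_v-Y_a\le\tfrac45\langle z^x,W^1(Q)\rangle+\zeta\le0.203.$$

By (2), $\Delta(a)\le0.207\beta<0.9\epsilon$.

*Case 2: $a$ is a runner outside $G_1\cup\{v\}$.* Take $Q=\{a,v\}\cup F_{x,1}$, using the single corresponding blocker if $k=3$. This is a group with $s=0$, $W^1(Q)=W^x$ and $A_2=\emptyset$. Hence $Y_v\ge0.248$ and $Y_a\le\zeta$, so $\Delta(a)\ge0.247\beta>\epsilon$. This proves (1).

*Step 4: Information in a race.* Reveal everything about each instance except the coins that decide which runners stall. The law of this free information does not depend on the vectors $z^{v,f}$.

To resolve a race, read the coins of its runners in increasing order of offset, until one does not stall or none is left. This determines the fastest runner and its runtime, and hence the outcome. Each newly read coin ends the search with conditional probability at least $1/2-\lambda\ge1/3$. If $T_v$ is the number of distinct coins read for rival $v$, then

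$$T_v\le m,\qquad\sum_v\mathbb ET_v\le3B.$$

Let $\mathbb P_0$ be the law of a run under any fixed or random choice of the vectors. Some label $f$ has $\mathbb P_0(\text{output}\in G_f)\le1/2$. At least $n/8-20\ge n/16$ rivals are each returned with probability at most $1/20$. Averaging over them gives a rival $v$ such that the event $O=\{\text{output}\in G_f\cup\{v\}\}$ satisfies

$$\mathbb P_0(O)\le0.55,\qquad\mathbb E_0T_v\le\min\{m,\ 48B/n\}.\tag{3}$$

We apply this to two choices of $\mathbb P_0$.

*Step 5: Dependence on $k$.* Under $\mathbb P_0$, let all vectors be independent and uniform on $\{\pm1\}^N$. Choose $(v,f)$ as in (3). Under $\mathbb P_1$, replace $z^{v,f}$ by $z^x$ for a uniform key. By Lemma B.2(d), the resulting problem is $(v,f)$-valid with probability at least $0.999-2ne^{-3V}\ge0.99$. Correctness and (1) give $\mathbb P_1(O)\ge0.89$.

Put $M=\lfloor c_1N/\lambda^2\rfloor$. A test can decide the event $O\cup\{T_v>M\}$ with at most $M$ tosses governed by $z^{v,f}$. It simulates everything else and stops if an $(M+1)$-th coin of $v$ is requested. Lemmas B.2(a) and B.3 give

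$$0.89\le0.55+\mathbb P_0(T_v>M)+2^{-N}.$$

Therefore $\mathbb E_0T_v\ge0.3(M+1)$, and (3) yields

$$\min\{m,48B/n\}\ge0.3c_1N/\lambda^2=\Omega\big(k\ln(en/k)/\epsilon^2\big).$$

*Step 6: Dependence on $\delta$.* We use the standard change of measure. Under $\mathbb P_0$, let all vectors be zero, and choose $(v,f)$ as in (3). Under $\mathbb P_1$, replace $z^{v,f}$ by $z^x$ for a fixed typical key. The zero vector is flat, so $\mathbb P_1(O^c)\le\delta$, while $\mathbb P_0(O^c)\ge0.45$.

Each coin of $v$ contributes at most $-\frac12\ln(1-4\lambda^2)\le4\lambda^2$ to the relative entropy. The chain rule and data processing give

$$4\lambda^2\,\mathbb E_0T_v\ge0.45\ln(1/\delta)-\ln2\ge\tfrac18\ln(1/\delta).$$

Thus $\min\{m,48B/n\}=\Omega(\ln(1/\delta)/\epsilon^2)$. Together with Step 5, this proves (ii). ∎

## D Guarantees with Limited Reuse

*Proof of Theorem 5.2.* We may assume $t\le n/2$, since otherwise the bound is below 1. Instances that are never raced can be omitted, so we may assume $m\le B$.

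*Step 1: Construction.* All configurations are now runners. There are two teams $G_1,G_2$ of size $\lceil n/8\rceil$, and $n'\ge n/2$ *carriers*. A problem is specified by a label $f$ and a set $D$ of $t$ carriers. Put

$$\lambda=\frac{2^{-t}}{4(t+1)},\qquad\pi=\frac{0.9\epsilon}{\lambda^2}.$$

Since $(t+1)^2\le2^{t+2}$, we have $\pi\le1/2$. Write $\sigma_\theta=1$ if $\theta$ stalls and $\sigma_\theta=-1$ otherwise.

With probability $1-\pi$ an instance is quiet, and exactly the carriers stall. Otherwise it is active, and the carriers' signs are independent and uniform. Let $y_f$ be another independent uniform sign, and set $y_{3-f}=\prod_{h\in D}\sigma_h$. Given these signs, the team members have independent signs, with mean $\lambda y_1$ in $G_1$ and $\lambda y_2$ in $G_2$.

*Step 2: Deficits.* Fix distinct $a,g\in Q$ with $g\in G_f$. By Lemma B.1, active instances contribute $\pi(\Gamma_g-\Gamma_a)/2$ to $S_{a|Q}-S_{g|Q}$, where

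$$\Gamma_\theta=\int_0^1\mathbb E\Big[\sigma_\theta\prod_{h\in Q\setminus\{a,g\}}\Big(1-\frac u2+\frac u2\sigma_h\Big)\Big]du$$

and the expectation is over active instances. Every product of distinct signs has nonnegative mean, so $\Gamma_a\ge0$. The signs of $G_f$ are independent of all others, and every factor in the product lies in $[0,1]$. If $Q\setminus\{a,g\}$ has $s$ members in $G_f$, it follows that

$$\Gamma_g\le\frac\lambda2\left[\omega_s\Big(\frac{1-\lambda}2\Big)-\omega_s\Big(\frac{1+\lambda}2\Big)\right]\le2\lambda^2.$$

On quiet instances, no member of $Q$ wins more often than $g$. Hence $\Delta(g)\le\pi\lambda^2=0.9\epsilon$, and $(A2')$ holds.

For $a\in G_{3-f}$, take $Q=\{a,g\}\cup D$. Quiet instances contribute zero, $\Gamma_g=0$, and $\Gamma_a=\lambda\int_0^1(u/2)^t\,du=4\lambda^2$. Thus $\Delta(a)\ge1.8\epsilon$. A carrier has deficit at least $1-\pi$, as a pair with $g$ shows. The $\epsilon$-best configurations are therefore exactly $G_f$.

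*Step 3: Indistinguishability.* Reveal everything about each instance except the carriers' signs on active instances. Resolve a race by reading its carriers in increasing order of offset, until one does not stall or none is left.

Let $\mathbb P_0$ be the law of the run when both $y_1$ and $y_2$ are uniform and independent of each other and of the carriers. Let $\mathcal E_D$ be the event that all of $D$ is read on some active instance. A parity is independent of any set of carrier signs that omits one of its factors. Hence each transcript outside $\mathcal E_D$ has the same probability under $\mathbb P_0$ as on problem $(f,D)$. It follows that

$$0.9\le\mathbb P_0(\text{output}\in G_f)+\mathbb P_0(\mathcal E_D).\tag{4}$$

Under $\mathbb P_0$, newly read signs are fair, and each race stops at its first non-stalling carrier. The number read on one instance is therefore stochastically dominated by the time $R$ of the $r$-th head in fair coin tossing. With $q=t/(2r+t)$,

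$$\mathbb E\binom Rt\le q^{-t}\,\mathbb E(1+q)^R=q^{-t}\left(\frac{1+q}{1-q}\right)^r\le\left(\frac{e(2r+t)}t\right)^t.$$

Average (4) over uniform $f$ and $D$, and use $\binom{n'}t\ge(n/(2t))^t$. This gives

$$0.9\le\frac12+m\left(\frac{2e(2r+t)}n\right)^t.$$

Since $2e(2r+t)\le11(r+t)$, the theorem follows. ∎
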